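# Optimal and Lossless Whitening for Bayesian Synthetic Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian synthetic likelihood (BSL) replaces an intractable likelihood with a Gaussian density for $d$ summary statistics, whose moments are estimated by simulation. Whitening BSL (wBSL) lowers the number of simulations per iteration from order $d^2$ to order $d$ by discarding the correlations that remain after a whitening transformation. How much accuracy this costs, and how the transformation should be chosen, have been open questions. In this article we study them for Gaussian summaries with $p$ parameters as $d\to\infty$. We identify the error of wBSL with a loss of Fisher information. For every regular model we construct a whitening matrix that keeps a fraction $1/(2p-1)$ of the information in every direction, and we show that no fraction above $1/p$ can be guaranteed. A second construction is within a factor of three of the best matrix for the given model. We then remove the loss altogether: a sampler with one whitening matrix per parameter recovers the full BSL posterior at linear cost per iteration. When the Fisher information has order $r^2$, its total cost from a warm start has order $d+d^2/r^2$, and we prove that no algorithm improves on this order.

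## 1 Introduction

Many scientific models can be simulated although their likelihood cannot be evaluated. Bayesian synthetic likelihood (BSL; Wood, 2010; Price et al., 2018) treats a vector of $d$ summary statistics from such a model as Gaussian, and estimates its mean and covariance by simulation at each proposed parameter value. The covariance is the expensive part. Sparse and shrinkage estimators reduce the cost (An et al., 2019; Ong et al., 2018), but can distort the posterior when the summaries are strongly correlated.

Priddle et al. (2019) proposed whitening BSL (wBSL), in which one matrix, computed at a pilot estimate, decorrelates the summaries before shrinkage. With complete shrinkage, the number of simulations used to control the variance of the log-likelihood falls from order $d^2$ to order $d$. Their evidence on accuracy is empirical. Among the five transformations of Kessy et al. (2018), those based on principal components (PCA) worked well, while the zero-phase (ZCA) and Cholesky transformations inflated the posterior in several examples. They proposed, as future work, finding the transformation that loses the least accuracy. The asymptotic theory of Frazier et al. (2023) does not decide this question. It has $d$ fixed, so that the mean of the summaries carries all the first-order information and all accurate whitening matrices are equivalent.

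In this article we let $d$ grow and allow the covariance to carry information. We obtain three conclusions for a model with $p$ parameters.

1. The wBSL posterior is calibrated, and its error is an explicit loss of Fisher information (Theorem 1).
2. In the worst case, the best single whitening matrix retains a fraction of the information between $1/(2p-1)$ and $1/p$ (Theorem 2). For each model, a convex program finds a matrix within a factor of three of the best (Theorem 3).
3. Using $p$ whitening matrices, one for each parameter, loses nothing (Theorem 4). The total number of simulations has the smallest order possible for any algorithm (Theorem 5).

For a time series of length $d$, the third conclusion says that a draw from the full BSL posterior costs order $d$ simulations in total, whereas standard BSL spends order $d^2$ on each iteration.

Several ingredients have precedents. For one parameter, the matrix that we use is the Karhunen–Loève transformation of Tegmark et al. (1997). For several parameters the problem is one of approximate joint diagonalisation (Cardoso and Souloumiac, 1996). He and Kressner (2024) use random linear combinations and deflation for nearly commuting matrices, whereas we make no commutativity assumption and must control all linear combinations at once. There is also an analogy with quantum measurement. Our $1/p$ bound resembles the trace bound of Gill and Massar (2000), and Kotowski and Oszmaniec (2025) simulate general measurements by random orthonormal bases with a dimension-free loss. Parameter-specific summaries appear in Kousathanas et al. (2016) and Rodrigues et al. (2020). For a constant covariance, the need for order $d$ simulations is the effect described by Dodelson and Schneider (2013); see also Homer et al. (2024).

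Section 2 sets out the model and derives the limiting wBSL posterior. Section 3 concerns the choice of a single whitening matrix, and Section 4 introduces the lossless sampler. Section 5 revisits the time series examples of Priddle et al. (2019). A discussion follows, and the proofs are in the appendices.

## 2 Bayesian Synthetic Likelihood and Whitening

Let $\Theta\subset\mathbb R^p$ be a closed ball with a continuous, positive prior density $\pi_0$. A simulation at $\theta$ returns a summary vector with distribution $\mathcal N(\mu(\theta),\Sigma(\theta))$ on $\mathbb R^d$, as in the theory of Priddle et al. (2019). The observed summary $s_y$ is generated at an interior point $\theta^*$. The BSL and wBSL log-likelihoods, with exact moments and complete shrinkage, are

$$
\ell(\theta)=\log\mathcal N\big(s_y\mid\mu(\theta),\Sigma(\theta)\big),\qquad
\ell_W(\theta)=\log\mathcal N\big(Ws_y\mid W\mu(\theta),\operatorname{diag}(W\Sigma(\theta)W^\top)\big).
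$$

The corresponding posteriors are $\pi$ and $\pi_W$. Limits are taken as $d\to\infty$, with $p$, $\Theta$, $\theta^*$ and $\pi_0$ fixed. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices, and $\operatorname{tv}$ for total variation distance.

An affine change of the summaries alters neither $\pi$ nor the collection of posteriors $\pi_W$. For the analysis we therefore use coordinates in which $\mu(\theta^*)=0$ and $\Sigma(\theta^*)=I$. The algorithms do not know these coordinates.

**Assumption 1.** The functions $\mu$ and $\Sigma$ are twice continuously differentiable. There are a constant $K$ and a sequence $r=r_d\to\infty$ such that, throughout $\Theta$ and for every partial derivative $\partial$ of order one or two,

$$
\Sigma\succeq K^{-1}I,\qquad |\partial\mu|+\|\partial\Sigma\|_F\le Kr,\qquad \|\partial\Sigma\|\le K .
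$$

**Assumption 2.** For all $\theta\in\Theta$, $\ |\mu(\theta)|^2+\|\Sigma(\theta)-I\|_F^2\ge K^{-1}r^2|\theta-\theta^*|^2$.

The posterior then has width of order $1/r$. For a stationary series used as its own summary, $r^2=d$. Define

$$
b_j=\frac{\partial_j\mu(\theta^*)}{r},\qquad A_j=\frac{\partial_j\Sigma(\theta^*)}{\sqrt2\,r},\qquad M_{ij}=b_i^\top b_j,\qquad \Gamma_{ij}=\langle A_i,A_j\rangle,\qquad J=M+\Gamma .
$$

The Fisher information is $r^2J$. The assumptions keep the eigenvalues of $J$ bounded away from zero and infinity.

In our coordinates, the exact whitening matrices at $\theta^*$ are the orthogonal matrices. Rescaling the rows of $W$ does not affect $\pi_W$, so let $U$ denote $W$ with its rows scaled to unit length. We call $W$ an *approximate whitening matrix with rotation $Q$* if $Q$ is orthogonal and either

- (i) $\|U-Q\|\to0$; or
- (ii) $\mu\equiv0$, $\|U\|$ is bounded and $\|U-Q\|_F=o(r)$.

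The second case is needed only in Section 5. For a unit vector $u$, put $x(u)=(u^\top A_1u,\dots,u^\top A_pu)^\top$. If $Q$ has rows $q_1^\top,\dots,q_d^\top$, define

$$
G(Q)=\sum_{k=1}^d x(q_k)x(q_k)^\top,\qquad J_Q=M+G(Q),\qquad L(Q)=\frac12\log\frac{\det J}{\det J_Q}.
$$

Thus $G(Q)$ is the Gram matrix of the diagonals of the matrices $QA_jQ^\top$, and $J_Q\preceq J$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $W$ be a nonrandom approximate whitening matrix with $J_Q\succeq cI$ for a fixed $c>0$. Suppose that Assumption 2 also holds, with some constant, for the moments $U\mu$ and $\operatorname{diag}(U\Sigma U^\top)$. This is automatic for large $d$ if the radius of $\Theta$ is below a constant independent of $d$.*

*Then there are centred random vectors $m$ and $m_Q$ with the following properties.*

*(a) Under $\pi$ and $\pi_W$, the laws of $h=r(\theta-\theta^*)$ are within $o_P(1)$ in total variation of $\mathcal N(m,J^{-1})$ and $\mathcal N(m_Q,J_Q^{-1})$, respectively.*

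*(b) The vectors $m$ and $m_Q-m$ are uncorrelated and asymptotically jointly normal, with covariances $J^{-1}$ and $J_Q^{-1}-J^{-1}$.*

*(c) The expected Kullback–Leibler divergence is*

$$
\mathbb E\,\mathrm{KL}\big\{\mathcal N(m,J^{-1})\,\big\|\,\mathcal N(m_Q,J_Q^{-1})\big\}=L(Q).
$$

The proof is in Appendix A. A random $W$ independent of $s_y$ is handled by conditioning. Since $m_Q$ has covariance $J_Q^{-1}$, wBSL credible ellipsoids have the correct limiting coverage. The information $M$ in the mean is always kept, and the rotation determines how much of $\Gamma$ survives. In particular, $\operatorname{tv}(\pi,\pi_W)\to0$ in probability if and only if $L(Q)\to0$. The problem posed by Priddle et al. (2019) is therefore to minimise $L(Q)$.

## 3 Choice of whitening matrix

### 3.1 Pilot simulations

The loss depends on the derivatives of $\Sigma$, which the standard transformations do not use. To estimate them, take a pilot value $\theta^0$ and a step $\rho>0$. Run $n_{\rm cov}$ simulations at each of $\theta^0,\theta^0+\rho e_1,\dots,\theta^0+\rho e_p$, giving sample moments $(\hat\mu_j,\hat\Sigma_j)$ for $j=0,\dots,p$. Let $W_0$ be any matrix with $W_0\hat\Sigma_0W_0^\top=I$, and set

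$$
\hat b_j=\frac{W_0(\hat\mu_j-\hat\mu_0)}{\rho r},\qquad
\hat A_j=\frac{W_0(\hat\Sigma_j-\hat\Sigma_0)W_0^\top}{\sqrt2\,\rho r}.
$$

Define $\hat M$, $\hat x$ and $\hat G$ from these estimates. Only the order of magnitude of $r$ needs to be known.

**Assumption 3.** The pilot value is independent of $s_y$ and converges in probability to $\theta^*$. Further, $\rho\to0$ and $n_{\rm cov}\rho^2/(d+d^2/r^2)\to\infty$.

A suitable $\rho$ exists whenever $n_{\rm cov}/(d+d^2/r^2)\to\infty$, however slowly. A consistent estimate computed from $s_y$ may also be used, after a version of Le Cam's discretisation. Round it to a randomly shifted grid whose mesh tends to zero more slowly than the estimation error. With probability tending to one, the result is the rounded value of $\theta^*$, which is independent of $s_y$.

### 3.2 A guarantee for every model

Diagonalising one of the $A_j$ may discard all the information in the others. Algorithm 1 shares the rows of the whitening matrix between them, rebalancing after each row.

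> **Algorithm 1: Whitening by random deflation**
>
> *Inputs:* $W_0$ and $\hat A_1,\dots,\hat A_p$. *Output:* a whitening matrix $W$.
>
> 1. Set $P=I$. For $k=1,\dots,d$, carry out steps 2–4.
> 2. Compute a Frobenius-orthonormal basis of $\operatorname{span}\{P\hat A_jP:j\le p\}$, and choose a member $B$ uniformly at random. If the span is zero, take $B=0$.
> 3. Choose $q_k$ uniformly from an orthonormal eigenbasis of $B$ on the range of $P$.
> 4. Replace $P$ by $P-q_kq_k^\top$.
> 5. Return $W=(q_1,\dots,q_d)^\top W_0$.

**Theorem 2.** *(a) Under Assumptions 1–3, Algorithm 1 returns, in probability, an approximate whitening matrix whose rotation satisfies*

$$
J_Q\succeq\frac{J}{2p-1}-o_P(1)I,\qquad\text{and hence}\qquad L(Q)\le\frac p2\log(2p-1)+o_P(1).
$$

*(b) For every $p$ there is a sequence of models satisfying Assumptions 1 and 2 in which every orthogonal $Q$ has*

$$
\operatorname{tr}(J^{-1}J_Q)\le1,\qquad\text{and hence}\qquad L(Q)\ge\frac p2\log p .
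$$

The proof is in Appendix B. In the setting of Theorem 1, part (a) says that the limiting posterior variance of every linear function of $\theta$ is inflated by at most $2p-1$. For $p=1$ nothing is lost. Part (b) says that an inflation by $p$ in some direction can be unavoidable.

### 3.3 Near-optimal whitening for a given model

Many models allow a much smaller loss than the worst case. To adapt to them, we relax the orthonormal basis to a resolution of the identity. Let $\mathcal Z$ be a $1/d$-net of the ball of radius $(\sum_j\|\hat A_j\|^2)^{1/2}$ in $\mathbb R^p$. This ball contains every $\hat x(u)$. For symmetric $d\times d$ matrices $E=(E_z)_{z\in\mathcal Z}$, put

$$
a_z=(\langle\hat A_j,E_z\rangle)_{j\le p},\qquad H(E)=\sum_{z\in\mathcal Z}\big\{za_z^\top+a_zz^\top-\operatorname{tr}(E_z)zz^\top\big\}.
$$

Consider the problem

$$
\text{maximise }\log\det\{\hat M+H(E)\}\quad\text{subject to}\quad E_z\succeq0,\quad\sum_zE_z=I,\quad \hat M+H(E)\succ0. \tag{1}
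$$

Since $H$ is linear, this is a convex program. For fixed $p$ its size is polynomial in $d$.

> **Algorithm 2: Whitening by relaxation and rounding**
>
> *Inputs:* $W_0$, $\hat M$ and $\hat A_1,\dots,\hat A_p$. *Output:* a whitening matrix $W$.
>
> 1. Solve (1). List the eigenvalues $w_i$ and unit eigenvectors $u_i$ of all the $E_z$, so that $\sum_iw_iu_iu_i^\top=I$.
> 2. Set $P=I$. For $k=1,\dots,d$, draw $i$ with probability $w_i|Pu_i|^2/\operatorname{tr}P$, set $q_k=Pu_i/|Pu_i|$, and replace $P$ by $P-q_kq_k^\top$.
> 3. Return $W=(q_1,\dots,q_d)^\top W_0$.

Step 2 is the sampler for determinantal processes of Hough et al. (2006). We keep the orthonormal vectors that it generates.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 returns, in probability, an approximate whitening matrix whose rotation satisfies*

$$
(\det J_Q)^{1/p}\ge\frac13\max_{Q'}(\det J_{Q'})^{1/p}-o_P(1),
$$

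*where the maximum is over all orthogonal matrices. Moreover, if $\min_{Q'}L(Q')\to0$, then $L(Q)\to0$ in probability.*

The proof is in Appendix C. The second statement means that Algorithm 2 finds an asymptotically lossless whitening matrix whenever one exists.

## 4 Componentwise whitening BSL (cwBSL)

Theorem 2(b) applies to a whitening matrix that is held fixed. A Metropolis step, however, compares only two parameter values, and two covariance matrices can always be diagonalised simultaneously. To first order, a move in $\theta_j$ requires only that $A_j$ be diagonal. This suggests giving each parameter its own whitening matrix.

> **Algorithm 3: MCMC cwBSL**
>
> *Inputs:* $\hat\Sigma_0,\dots,\hat\Sigma_p$; a starting value $\theta^{(0)}$; the number of simulations $n$; the number of iterations $T$. *Output:* $\theta^{(1)},\dots,\theta^{(T)}$.
>
> 1. For each $j\le p$, find $W_j$ such that $W_j\hat\Sigma_0W_j^\top=I$ and $W_j\hat\Sigma_jW_j^\top$ is diagonal. For $t=1,\dots,T$, carry out steps 2–4 with $\theta=\theta^{(t-1)}$.
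> 2. Draw $j$ uniformly from $\{1,\dots,p\}$ and $\xi\sim\mathcal N(0,1)$. Propose $\theta'=\theta+\xi e_j/r$, rejecting if $\theta'\notin\Theta$.
> 3. Run $n$ new simulations at each of $\theta$ and $\theta'$. Compute $\hat\ell_{W_j}(\theta)$ and $\hat\ell_{W_j}(\theta')$ from the sample means and variances of the summaries transformed by $W_j$.
> 4. Set $\theta^{(t)}=\theta'$ with probability $\min\{1,e^{\hat\ell_{W_j}(\theta')-\hat\ell_{W_j}(\theta)}\pi_0(\theta')/\pi_0(\theta)\}$. Otherwise set $\theta^{(t)}=\theta$.

Both likelihoods are refreshed, as in Monte Carlo within Metropolis (see Andrieu and Roberts, 2009), so the chain is not exact for finite $d$. Each of the $p$ likelihoods may also be a poor approximation to $\ell$. Nevertheless, the chain recovers the posterior based on the full covariance.

**Theorem 4.** *Let Assumptions 1–3 hold, let $n/d\to\infty$, and suppose that $r|\theta^{(0)}-\theta^*|=O_P(1)$. Let $\Pi_T$ be the law of $\theta^{(T)}$ given $s_y$, the pilot simulations and $\theta^{(0)}$. Then*

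$$
\lim_{T\to\infty}\limsup_{d\to\infty}\ \mathbb E\operatorname{tv}(\Pi_T,\pi)=0 .
$$

*Consequently, for any budget $N$ with $N/(d+d^2/r^2)\to\infty$, the tuning constants can be chosen so that at most $N$ simulations are used, including those of Section 3.1, and $\mathbb E\operatorname{tv}(\Pi_T,\pi)\to0$.*

The proof is in Appendix D. Its bounds depend on the model only through $K$ and $r$. A starting value in the region of high posterior density is also an input to the original wBSL algorithm. The next result shows that the budget cannot be reduced in order, even if the starting value is $\theta^*$ itself.

**Theorem 5.** *Let $r\to\infty$ and let $K$ be sufficiently large. Consider any randomised algorithm that is given $s_y$ and $\theta^*$, runs at most $N$ independent simulations at adaptively chosen points of $\Theta$, and returns a parameter value. Let $\Pi$ be the law of this value given $s_y$. If $N=o(d+d^2/r^2)$, then*

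$$
\liminf_{d\to\infty}\ \sup\ \mathbb E\operatorname{tv}(\Pi,\pi)\ge0.02,
$$

*where the supremum is over the models satisfying Assumptions 1 and 2. If $r^2\le d$ and all simulations are run within $O(1/r)$ of $\theta^*$, the same conclusion holds for $N=o(d^2)$.*

The proof is in Appendix E. Together, Theorems 4 and 5 show that the simulation cost of the BSL posterior has order $d+d^2/r^2$. Adding uninformative summaries eventually raises the cost quadratically, while adding summaries that each contribute information raises it linearly. The last statement also shows that, when $r^2\le d$, the saving requires simulations outside the bulk of the posterior. In cwBSL these are the pilot simulations. Park (2023) makes a related use of wide designs for likelihood metamodels.

## 5 Examples

### 5.1 Stationary time series

Let the summary be a zero-mean stationary Gaussian series of length $d$ with spectral density $f_\theta$. For a function $g$ on $[0,\pi]$, write $\bar g$ for its average, and let $T_d(g)$ be the Toeplitz matrix whose $(k,l)$ entry is the average of $g(\lambda)\cos\{(k-l)\lambda\}$. In the original coordinates, $\Sigma(\theta)=T_d(f_\theta)$.

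Suppose that $f_\theta(\lambda)>0$, and that it and its first two $\theta$-derivatives are jointly continuous. Then Assumption 1 holds with $r^2=d$. Suppose also that Assumption 2 holds, and put $g_j=\partial_j\log f_{\theta^*}$.

**Theorem 6.** *(a) Let $f_0\ge0$ be any continuous, strictly monotone function on $[0,\pi]$. The PCA whitening matrix of $T_d(f_0)$ is an approximate whitening matrix with $L(Q)\to0$.*

*(b) The ZCA and Cholesky whitening matrices of $T_d(f_{\theta^*})$ satisfy $(J_Q)_{ij}\to\frac12\bar g_i\bar g_j$. This limit has rank at most one, and is zero if the innovation variance does not depend on $\theta$.*

The proof is in Appendix F. The correlation-based variants of PCA and ZCA coincide with them here, since the diagonal of a Toeplitz matrix is constant.

### 5.2 The MA(2) and AR(1) models

Priddle et al. (2019) fix the innovation variance in both models. By Theorem 6(b), ZCA and Cholesky whitening then retain a vanishing fraction of the information, which agrees with the inflated posteriors that they report. The stationary AR(1) spectral density is strictly monotone whenever the coefficient is nonzero, so PCA whitening is asymptotically lossless for that model.

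Their MA(2) sensitivity study contains a surprise. PCA whitening at the extreme pilot values $(\pm2,1)$ was more accurate than at values close to the posterior, while the extreme value $(0,-1)$ performed poorly. Theorem 6(a) does not require $f_0$ to be near the true spectral density. At $(\pm2,1)$ we have $f_0=(2\pm2\cos\lambda)^2$, which is strictly monotone, so these pilot values are asymptotically lossless. Monotonicity fails at $(0,-1)$, where $f_0=2-2\cos2\lambda$. It also fails at the true value $(0.6,0.2)$, where the density has a turning point at $\cos\lambda=-0.9$.

### 5.3 A model in which PCA whitening fails

Let $p=1$, $\theta^*=0$ and $\mu\equiv0$. Take $\Sigma(\theta)=\Lambda^{1/2}(I+\theta Y)\Lambda^{1/2}$, where $\Lambda$ is diagonal with distinct positive entries and $Y$ exchanges the coordinates in pairs. At $\theta^*$, PCA, ZCA and Cholesky whitening only rescale and reorder the coordinates. Since $Y$ has zero diagonal, their likelihoods do not depend on $\theta$ at all. Algorithm 1 is asymptotically lossless for this model.

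## 6 Discussion

We have shown that the error of wBSL is a loss of information, and that the worst-case loss of the best single whitening matrix is a factor of order $p$. The loss disappears when each parameter has its own matrix. This change requires $p$ further pilot batches and $p$ generalised eigendecompositions, and its total simulation cost has optimal order.

The results assume Gaussian summaries, a correctly specified model, fixed $p$ and a consistent pilot value. Theorems 1–3 concern complete shrinkage with exact marginal moments, while Theorem 4 includes the simulation error. All the statements are asymptotic, and we have not examined finite-sample performance numerically. The optimality in Theorem 5 refers to total cost. If many draws are wanted, score compression (Alsing and Wandelt, 2018) based on the same pilot estimates may reduce the cost of later iterations.

We have not determined the exact worst-case constant between $1/(2p-1)$ and $1/p$, nor whether the factor of three in Theorem 3 can be improved. Extensions to non-Gaussian summaries and to a growing number of parameters would also be of interest.

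## Appendix A: Proof of Theorem 1

Throughout the appendices, $K'$ and $c'$ denote positive constants independent of $d$. Write $s=s_y\sim\mathcal N(0,I)$, $\delta=\theta-\theta^*$, $h=r\delta$, $A_h=\sum_jh_jA_j$ and $b_h=\sum_jh_jb_j$. Assumption 1 gives $\|A_j\|_F=O(1)$ and $\|A_j\|=O(1/r)$. For any matrix $B$ with these two bounds, either condition (i) or condition (ii) gives

$$
\|(U-Q)B\|_F+\|B(U-Q)\|_F\to0,\qquad |U^\top Ub_j-b_j|\to0. \tag{2}
$$

Put $y=Us$, $\nu=U\mu$ and $C=\operatorname{diag}(U\Sigma U^\top)$. The same argument treats BSL on taking $U=I$ and $C=\Sigma$. In both cases $C(\theta^*)=I$, and $(\nu,C)$ satisfies Assumption 1 with another constant. The log-likelihood ratio against $\theta^*$ is $-D(\theta)+Z(\theta)$, where

$$
D=\tfrac12\{\log\det C+\operatorname{tr}C^{-1}-d+\nu^\top C^{-1}\nu\},
$$

$$
Z=\nu^\top C^{-1}y-\tfrac12\{y^\top(C^{-1}-I)y-\operatorname{tr}(C^{-1}-I)\}.
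$$

We have $\mathbb EZ=0$. In the diagonal case this uses only $\operatorname{Var}(y_k)=1$.

**(1) The term $D$.** The eigenvalues of $C$ lie in a fixed compact subset of $(0,\infty)$, and $\|C-I\|\le K'|\delta|$. On that set, $\log t+1/t-1$ is at least $c'(t-1)^2$, and equals $\frac12(t-1)^2\{1+O(|t-1|)\}$. Hence

$$
D\ge c'(|\nu|^2+\|C-I\|_F^2),\qquad D=\{1+O(|\delta|)\}\big(\tfrac12|\nu|^2+\tfrac14\|C-I\|_F^2\big).
$$

Taylor's theorem gives $\nu=Ub_h$ and $C-I=\sqrt2\operatorname{diag}(UA_hU^\top)$, up to errors $O(|\delta||h|)$ in the Euclidean and Frobenius norms. By (2),

$$
\big(|\nu|^2+\tfrac12\|C-I\|_F^2\big)^{1/2}=(h^\top J_Qh)^{1/2}+\{o(1)+O(|\delta|)\}|h|.
$$

This proves the claim about a small $\Theta$. It also gives $D=\frac12h^\top J_Qh+o(1)$ uniformly for bounded $h$. Under the identification condition, $D\ge c'|h|^2$ on all of $\Theta$.

**(2) The term $Z$.** Each second partial derivative of $Z$ has the form $a^\top s+s^\top Bs-\operatorname{tr}B$ with $|a|+\|B\|_F\le K'r$. Indeed, each term has a factor of Euclidean or Frobenius norm $O(r)$, and its other factors have bounded operator norm. Moments of Gaussian polynomials of degree two are equivalent, so $\mathbb E\int_\Theta\|\nabla^2Z\|^{2p}\le K'r^{2p}$.

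Morrey's inequality bounds the Hölder-$\frac12$ seminorm of $\nabla Z$ on $\Theta$ by $K'\|\nabla^2Z\|_{L^{2p}(\Theta)}=O_P(r)$. Thus, uniformly on $\Theta$,

$$
|Z(\theta)-\delta^\top\nabla Z(\theta^*)|\le O_P(r^{-1/2})|h|^{3/2}.
$$

Differentiation gives

$$
r^{-1}\partial_jZ(\theta^*)=b_j^\top U^\top Us+2^{-1/2}(s^\top B_j^Us-\operatorname{tr}B_j^U),\qquad B_j^U=U^\top\operatorname{diag}(UA_jU^\top)U.
$$

By (2), this differs by $o(1)$ in mean square from

$$
\Delta_{Q,j}=b_j^\top s+2^{-1/2}(s^\top B_j^Qs-\operatorname{tr}B_j^Q). \tag{3}
$$

Using Assumption 1 alone, we have shown that uniformly for bounded $h$,

$$
\ell_W(\theta^*+h/r)-\ell_W(\theta^*)=h^\top\Delta_Q-\tfrac12h^\top J_Qh+o_P(1). \tag{4}
$$

For BSL the same expansion holds with $J$ and $\Delta$, where $\Delta$ is (3) with $A_j$ in place of $B_j^Q$.

**(3) The posterior.** On all of $\Theta$, the likelihood ratio is at most $\exp\{-c'|h|^2+O_P(1)(|h|+|h|^{3/2})\}$. The prior ratio is bounded, and tends to one uniformly for bounded $h$. With (4), this shows that the unnormalised posterior density of $h$ is within $o_P(1)$ in $L^1(\mathbb R^p)$ of $\exp(h^\top\Delta_Q-\frac12h^\top J_Qh)$. The integral of the latter is bounded below. Part (a) follows with $m_Q=J_Q^{-1}\Delta_Q$ and $m=J^{-1}\Delta$.

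The map $A_j\mapsto B_j^Q$ is an orthogonal projection for $\langle\cdot,\cdot\rangle$. Therefore

$$
\operatorname{Var}(\Delta)=J,\qquad \operatorname{Var}(\Delta_Q)=\operatorname{Cov}(\Delta,\Delta_Q)=J_Q,
$$

which gives the covariances in (b). After a rotation, any linear combination of $(\Delta,\Delta_Q)$ has the form $\sum_k\{a_k\xi_k+\lambda_k(\xi_k^2-1)\}$. Here the $\xi_k$ are independent standard normals, $\sum_k(a_k^2+\lambda_k^2)=O(1)$ and $\max_k|\lambda_k|\to0$. Its log characteristic function at $t$ is $-\frac12t^2\sum_k(a_k^2+2\lambda_k^2)\{1+O(|\lambda_k|)\}$. This proves joint asymptotic normality along any subsequence on which $J$ and $J_Q$ converge.

Finally, the expectation in (c) is

$$
\tfrac12\big[\operatorname{tr}(J_QJ^{-1})-p+\operatorname{tr}\{J_Q(J_Q^{-1}-J^{-1})\}\big]+L(Q)=L(Q).\qquad\square
$$

## Appendix B: Proof of Theorem 2

**Lemma 1.** *Under Assumptions 1 and 3, the orthogonal polar factor $R$ of $W_0$ satisfies*

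$$
\|W_0-R\|+|\hat b_j-Rb_j|+\|\hat A_j-RA_jR^\top\|_F=o_P(1).
$$

*Proof.* A Gaussian sample covariance based on $n_{\rm cov}\ge d$ observations has operator norm error $O_P(\|\Sigma\|\sqrt{d/n_{\rm cov}})$ (Vershynin, 2018, Section 4.7). Since $\|\Sigma(\theta^0)-I\|=o_P(1)$, we have $W_0^\top W_0=\hat\Sigma_0^{-1}=I+o_P(1)$ in operator norm. This proves the first bound.

The population difference quotients differ from the derivatives at $\theta^*$ by $O\{r(\rho+|\theta^0-\theta^*|)\}$ in the Euclidean and Frobenius norms. The sample moments have mean squared error at most $K'd^2/n_{\rm cov}$ in these norms. After division by $r$, the total error is

$$
O_P\Big(\rho+|\theta^0-\theta^*|+\frac{d}{r\rho\sqrt{n_{\rm cov}}}\Big)=o_P(1).
$$

Replacing $W_0$ by $R$ adds a further $o_P(1)$. $\square$

It follows that, uniformly over orthogonal $\hat Q$, the matrix $\hat QW_0$ satisfies (i) in probability with rotation $\hat QR$, and $\hat M+\hat G(\hat Q)=J_{\hat QR}+o_P(1)$. Also $\|\hat A_j\|=o_P(1)$. To prove Theorems 2(a) and 3, we may therefore condition on the pilot, drop the hats, and assume that $\|A_j\|_F=O(1)$ and $\|A_j\|\to0$.

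For a symmetric $A$, write $g(A)=\sum_k(q_k^\top Aq_k)^2$, so that $h^\top G(Q)h=g(A_h)$. If $P$ is an orthogonal projection, $q$ is a unit vector in its range and $P'=P-qq^\top$, then

$$
\|PAP\|_F^2-\|P'AP'\|_F^2=2|PAq|^2-(q^\top Aq)^2. \tag{5}
$$

Let $P_{(k)}$ be the projection just before $q_k$ is selected. Summing (5) gives

$$
g(A)=2\sum_k|P_{(k)}Aq_k|^2-\|A\|_F^2. \tag{6}
$$

Each summand is at most $\|A\|^2$, and their sum is at most $\|A\|_F^2$.

**Lemma 2.** *In Algorithm 1, every $A$ in the span of the input matrices satisfies*

$$
g(A)\ge\frac{\|A\|_F^2}{2p-1}+\varepsilon,\qquad\mathbb E\varepsilon=0,\qquad\mathbb E\varepsilon^2\le4\|A\|^2\|A\|_F^2 .
$$

*Proof.* Condition on the steps before the $k$th. Write $P=P_{(k)}$ and $l=\operatorname{tr}P$, and let $B_1,\dots,B_{p'}$ be the basis in step 2, where $p'\le p$. Since $\mathbb E\,q_kq_k^\top=P/l$,

$$
\mathbb E|PAq_k|^2=\|PAP\|_F^2/l .
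$$

In an eigenbasis of $B_i$, the squared diagonal entries of $PAP$ sum to at least $\langle PAP,B_i\rangle^2$, by the Cauchy–Schwarz inequality. As $PAP$ lies in the span of the $B_i$, for $p'\ge1$ we obtain

$$
\mathbb E(q_k^\top Aq_k)^2\ge\frac1{p'l}\sum_{i=1}^{p'}\langle PAP,B_i\rangle^2\ge\frac{\|PAP\|_F^2}{pl}.
$$

Thus $\zeta_k=2p(q_k^\top Aq_k)^2-2|PAq_k|^2$ has nonnegative conditional mean. This also holds when $p'=0$, because then $\zeta_k=0$.

By (6), $\sum_k\zeta_k=(2p-1)g(A)-\|A\|_F^2$. Since $|\zeta_k|\le2p|P_{(k)}Aq_k|^2$, we have $\sum_k\zeta_k^2\le4p^2\|A\|^2\|A\|_F^2$. Take $\varepsilon$ to be the sum of the conditionally centred $\zeta_k$, divided by $2p-1$. $\square$

**Part (a).** Apply Lemma 2 to $A_h$. For each fixed unit vector $h$ it gives $h^\top G(Q)h\ge h^\top\Gamma h/(2p-1)-o_P(1)$. Both matrices are bounded, so arbitrarily fine finite nets of the unit sphere give $G(Q)\succeq\Gamma/(2p-1)-o_P(1)I$. Adding $M\succeq0$ proves the claim.

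**Part (b).** Let $d$ be a multiple of $2^p$, and set

$$
Y_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{d/2^j}.
$$

These symmetric matrices anticommute and square to $I$, so $(\sum_jh_jY_j)^2=|h|^2I$. Take $\theta^*=0$, $\mu\equiv0$ and $\Sigma(\theta)=I+\sum_j\theta_jY_j$ on $|\theta|\le\frac12$. The assumptions hold with $r^2=d/2$, $A_j=Y_j/\sqrt d$ and $J=I$.

Every unit vector $u$ has $|x(u)|\le\max_{|h|=1}\|A_h\|=d^{-1/2}$. Hence $\operatorname{tr}J_Q\le1$. The arithmetic–geometric mean inequality gives $\det J_Q\le p^{-p}$. $\square$

## Appendix C: Proof of Theorem 3

For unit vectors $u_i$ and weights $w_i\ge0$ with $\sum_iw_iu_iu_i^\top=I$, define a linear map on symmetric matrices by

$$
\Phi B=\sum_iw_i(u_i^\top Bu_i)u_iu_i^\top .
$$

It is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$, and $\|\Phi B\|\le\|B\|$. Its eigenvalues therefore lie in $[0,1]$, and it is also a contraction in the Frobenius norm.

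**Lemma 3.** *If $\|A\|_F=O(1)$ and $\|A\|\to0$, the vectors drawn in step 2 of Algorithm 2 satisfy*

$$
g(A)\ge\sum_{k=1}^\infty\frac{2\langle A,\Phi^kA\rangle}{(k+1)(k+2)}-o_P(1).
$$

*Proof.* Put $\eta=\|A\|\|A\|_F$. Run the sampler in continuous time, starting at $P_0=I$. From $P$, jump to $P-v_iv_i^\top$ at rate $\lambda_i=w_i|Pu_i|^2$, where $v_i=Pu_i/|Pu_i|$. The jump chain is step 2, and $\sum_i\lambda_iv_iv_i^\top=P$.

Let $y_t=\|P_tAP_t\|_F^2$. The sum in (6) accumulates at mean rate $\sum_i\lambda_i|P_tAv_i|^2=y_t$, and its squared jumps sum to at most $\eta^2$. Hence

$$
g(A)=2\int_0^\infty y_t\,dt-\|A\|_F^2+O_P(\eta). \tag{7}
$$

**(1) A submartingale.** Fix $t$, and write $\tau_\sigma=1-e^{-\sigma}$. For $0\le\sigma\le t$, define

$$
B=(1-\tau_t\Phi)^{-1}A,\qquad F_\sigma=e^{\sigma-t}(1-\tau_\sigma\Phi)B,
$$

$$
\beta_i=e^{-t}u_i^\top Bu_i,\qquad S=\sum_iw_i\beta_i^2u_iu_i^\top .
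$$

Then $F_0=e^{-t}B$, $F_t=A$ and $F_\sigma'=F_\sigma-e^{-t}\Phi B$. The Neumann series gives $\|B\|\le e^t\|A\|$. Since

$$
(1-\tau_\sigma\Phi)B=A+(e^{-\sigma}-e^{-t})\Phi B,
$$

we obtain $\|F_\sigma\|\le\|A\|$. The same two bounds hold in the Frobenius norm. Also $0\preceq S\preceq\|A\|^2I$, and $\operatorname{tr}S=e^{-2t}\langle B,\Phi B\rangle\le\|A\|_F^2$.

Consider the process

$$
V_\sigma=\|P_\sigma F_\sigma P_\sigma\|_F^2-\operatorname{tr}(P_\sigma S).
$$

By (5), and omitting the index $\sigma$, its drift is

$$
2\langle PFP,F-e^{-t}\Phi B\rangle-2\|PFP\|_F^2+\sum_i\lambda_i(v_i^\top Fv_i)^2+\operatorname{tr}(PS).
$$

Now $\langle PFP,e^{-t}\Phi B\rangle=\sum_i\lambda_i\beta_i\,v_i^\top Fv_i$ and $\operatorname{tr}(PS)=\sum_i\lambda_i\beta_i^2$. The drift therefore equals

$$
\sum_i\lambda_i(v_i^\top Fv_i-\beta_i)^2\ge0 .
$$

**(2) Fluctuations.** A jump of $V$ has size at most $2|PFv_i|^2+v_i^\top Sv_i\le3\|A\|^2$. The sum of these sizes, weighted by $\lambda_i$, is at most $3\|A\|_F^2$. So the martingale part of $V_t$ has variance at most $9t\eta^2$.

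Similarly, $e^\sigma\operatorname{tr}(P_\sigma S)$ is a martingale whose variance accumulates at rate at most $e^{2\sigma}\eta^2$. Thus $\operatorname{tr}(P_tS)$ has mean $e^{-t}\operatorname{tr}S$ and variance at most $\eta^2$.

Since $y_t=V_t+\operatorname{tr}(P_tS)$, we conclude that $y_t\ge\phi_t+\varepsilon_t$, where $\mathbb E|\varepsilon_t|\le(3\sqrt t+1)\eta$ and

$$
\phi_t=V_0+e^{-t}\operatorname{tr}S=e^{-2t}\big(\|B\|_F^2-\tau_t\langle B,\Phi B\rangle\big)=e^{-2t}\langle A,(1-\tau_t\Phi)^{-1}A\rangle .
$$

**(3) Integration.** We have $(\phi_t-y_t)_+\le\phi_t\le e^{-t}\|A\|_F^2$, so dominated convergence gives $\mathbb E\int_0^\infty(\phi_t-y_t)_+\,dt\to0$. Moreover,

$$
2\int_0^\infty\phi_t\,dt=\sum_{k\ge0}2\langle A,\Phi^kA\rangle\int_0^1(1-\tau)\tau^k\,d\tau=\sum_{k\ge0}\frac{2\langle A,\Phi^kA\rangle}{(k+1)(k+2)} .
$$

The term $k=0$ cancels in (7). $\square$

**The relaxation.** Given an orthogonal $Q'$ with rows $q_k'^\top$, choose $z_k\in\mathcal Z$ within $1/d$ of $x_k=x(q_k')$, and put $E_z=\sum_{k:z_k=z}q_k'q_k'^\top$. Then

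$$
H(E)=G(Q')-\sum_k(x_k-z_k)(x_k-z_k)^\top\succeq G(Q')-d^{-1}I.
$$

By Theorem 2(a), $\max_{Q'}\det J_{Q'}$ is bounded away from zero. So (1) is feasible for large $d$, and its solution $H^*$ satisfies

$$
\det(M+H^*)\ge\max_{Q'}\det J_{Q'}-o(1). \tag{8}
$$

Let $\Phi$ be formed from this solution, and put $G_\Phi=(\langle A_i,\Phi A_j\rangle)_{ij}=\sum_iw_ix(u_i)x(u_i)^\top$. The inequality $zx^\top+xz^\top-zz^\top\preceq xx^\top$ gives $H^*\preceq G_\Phi\preceq\Gamma$.

**The rounding.** All terms in Lemma 3 are nonnegative, and the first has coefficient $1/3$. The net argument of Appendix B gives

$$
J_Q\succeq M+\tfrac13G_\Phi-o_P(1)I\succeq\tfrac13(M+H^*)-o_P(1)I.
$$

With (8), this proves the first claim.

If $\min_{Q'}L(Q')\to0$, then (8) and $0\prec M+H^*\preceq M+G_\Phi\preceq J$ force $\Gamma-G_\Phi\to0$. For each fixed $k$ and $h$,

$$
0\le\langle A_h,(1-\Phi^k)A_h\rangle\le k\,h^\top(\Gamma-G_\Phi)h\to0.
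$$

The coefficients in Lemma 3 sum to one, so $g(A_h)\ge\|A_h\|_F^2-o_P(1)$. Hence $J-J_Q\to0$ in probability. $\square$

## Appendix D: Proof of Theorem 4

**(1) Exact likelihood ratios.** We have $W_j=\hat Q_jW_0$, where $\hat Q_j$ is orthogonal and diagonalises $\hat A_j$. By Lemma 1, $W_j$ satisfies (i) in probability with rotation $Q_j=\hat Q_jR$, and $\|B_j^{Q_j}-A_j\|_F=o_P(1)$. The pilot is independent of $s$, so (3) gives

$$
\Delta_{Q_j,j}=\Delta_j+o_P(1),\qquad (J_{Q_j})_{ji}=b_j^\top b_i+\langle B_j^{Q_j},A_i\rangle=J_{ji}+o_P(1)\quad\text{for all }i.
$$

An increment of (4) in direction $e_j$ involves only these entries. Uniformly for bounded $h$ and $\xi$, with $\theta=\theta^*+h/r$,

$$
\ell_{W_j}(\theta+\xi e_j/r)-\ell_{W_j}(\theta)=\xi\Delta_j-\xi(Jh)_j-\tfrac12\xi^2J_{jj}+o_P(1). \tag{9}
$$

The main term is the log density ratio of $\mathcal N(m,J^{-1})$ between $h+\xi e_j$ and $h$.

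**(2) Simulation error.** Fix $j$ and a bounded set of values of $h$, and condition on $s$ and the pilot. In the notation of Appendix A, let $z=C^{-1/2}(y-\nu)$. Standardise the simulated summaries in the same way. They have law $\mathcal N(0,\Omega)$, where $\Omega$ is a correlation matrix, and $\|\Omega\|\le K'$ with probability tending to one.

Let $\alpha_k$ and $1+\beta_k$ be the sample mean and variance of coordinate $k$. The vectors $\alpha$ and $\beta$ are centred, with covariances $\Omega/n$ and $2(\Omega\circ\Omega)/(n-1)$. Here $\circ$ is the entrywise product, and Schur's inequality gives $\|\Omega\circ\Omega\|\le\|\Omega\|$.

By Chebyshev's inequality, $\max_k|\beta_k|\le\frac12$ except with probability at most $8d/(n-1)$. On that event,

$$
\begin{aligned}
\hat\ell_{W_j}(\theta)-\ell_{W_j}(\theta)&=-\frac12\sum_k\Big\{\log(1+\beta_k)+\frac{(z_k-\alpha_k)^2}{1+\beta_k}-z_k^2\Big\}\\
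&=\sum_k\Big\{z_k\alpha_k+\frac{z_k^2-1}2\beta_k\Big\}+O\Big(\sum_k(1+z_k^2)(\alpha_k^2+\beta_k^2)\Big).
\end{aligned}
$$

The variance of the first sum and the mean of the remainder bound are both at most $K'n^{-1}\sum_k(1+z_k^4)$. For bounded $h$ we have $|\nu|=O(1)$, so

$$
\sum_k(1+z_k^4)\le K'\Big(d+\sum_ky_k^4\Big)=O_P(d)
$$

uniformly in $h$. Since $n/d\to\infty$, the conditional probability of an error exceeding any fixed amount is $o_P(1)$, uniformly for bounded $h$.

**(3) Coupling.** Run a reference Metropolis chain on $\mathbb R^p$ with target $\mathcal N(m,J^{-1})$. Start it at $h^{(0)}=r(\theta^{(0)}-\theta^*)$, and use the same indices, increments and acceptance uniforms as Algorithm 3.

For fixed $T$, all its states and proposals are $O_P(1)$. On bounded sets of $h$, the proposals eventually lie in $\Theta$ and the prior ratio tends uniformly to one. The function $a\mapsto\min(1,e^a)$ is Lipschitz. By (9) and step (2), the two chains agree for $T$ steps with probability tending to one. Theorem 1(a) for BSL, whose proof uses only Assumptions 1 and 2, now gives

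$$
\mathbb E\operatorname{tv}(\Pi_T,\pi)\le\mathbb E\,\psi_T(h^{(0)}-m,J)+o(1), \tag{10}
$$

where $\psi_T(a,J)$ is the distance from stationarity after $T$ steps of the reference chain for $\mathcal N(0,J^{-1})$ started at $a$.

**(4) Convergence of the reference chain.** A proposal of length at most one towards the conditional mean is accepted with probability at least $e^{-J_{jj}/2}$. Thus the probability that some coordinate has not moved by time $T$ tends to zero. On the complementary event the state has a Lebesgue density.

The chain is irreducible and aperiodic with an invariant probability, so it converges in total variation from almost every starting point (Tierney, 1994, Theorem 1). By the preceding paragraph, it converges from every starting point. Hence $\psi_T(a,J)$ decreases to zero.

The density part of the $T$-step law is a finite sum over sequences of indices and acceptance decisions. Each term integrates Gaussian increments against bounded, continuous acceptance or rejection probabilities. It is therefore continuous in $(a,J)$ in $L^1$, by dominated convergence and continuity of translation. Since $\psi_T$ is the integral of the positive part of the target density minus this density, $\psi_T$ is continuous.

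Dini's theorem makes the convergence uniform on compact sets. As $h^{(0)}-m=O_P(1)$, and $J$ stays in a compact set of positive definite matrices, (10) proves the first claim.

For the second, take $n_{\rm cov}=\lfloor N/(2p+2)\rfloor$ and $n=\lfloor\sqrt{Nd}\rfloor$, and choose $\rho$ to satisfy Assumption 3. By a diagonal argument, $T$ can tend to infinity so slowly that $2nT\le N/2$ and the error tends to zero. The number of simulations is at most $(p+1)n_{\rm cov}+2nT\le N$. $\square$

## Appendix E: Proof of Theorem 5

Translate $\Theta$ so that $\theta^*=0$. We construct a random model $X$, an observation $s$ drawn from it at $\theta^*$, and a second model $X'$ determined by $(s,X)$. Let $\mathbb P$ and $\mathbb P'$ be the laws of $(s,X)$ and $(s,X')$. The construction will have four properties.

- **(A)** Both models satisfy Assumptions 1 and 2 with probability tending to one.
- **(B)** $\int(d\mathbb P'/d\mathbb P)^2\,d\mathbb P\le3$ for large $d$.
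- **(C)** For the two models and the same $s$, the normal approximations of Theorem 1 to the BSL posterior of $h_1$ have the same limiting variance. Their means differ by $2^{-1/2}+o_P(1)$ standard deviations.
- **(D)** On the event in (A), the laws of the algorithm's output under the two models, given $s$, are within $o(1)$ in total variation.

These properties suffice. By (B) and the Cauchy–Schwarz inequality, $\mathbb E'\varphi\le(3\mathbb E\varphi)^{1/2}$ whenever $0\le\varphi\le1$. The normal approximation to $\pi$ holds along every sequence of admissible models, so it holds in $\mathbb P$-probability, and hence in $\mathbb P'$-probability. By (C), the two posteriors are at distance at least $0.27-o_P(1)$, since $\operatorname{tv}\{\mathcal N(0,1),\mathcal N(2^{-1/2},1)\}>0.27$.

Let $\varphi(s,X)$ be the algorithm's error, set to zero for inadmissible models, and put $\epsilon=\mathbb E\varphi$. Then $\epsilon$ is at most the supremum in the theorem. By (D) and the triangle inequality,

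$$
\epsilon+\sqrt{3\epsilon}\ge\mathbb E\varphi+\mathbb E'\varphi\ge0.27-o(1).
$$

This forces $\epsilon>0.02$ for large $d$.

**Case $r^2\le d$.** Let $X$ be a symmetric Gaussian matrix with density proportional to $\exp(-\|X\|_F^2/4)$. With $\kappa=1/(8\operatorname{diam}\Theta)$, define

$$
\mu(\theta)=r\sum_{j=2}^p\theta_je_j,\qquad \Sigma(\theta)=I+\kappa\theta_1\frac rdX,\qquad X'=X+\frac{ss^\top}{|s|^2}.
$$

Here $s\sim\mathcal N(0,I)$ is independent of $X$. For both $X$ and $X'$, the Frobenius norm is $d\{1+o_P(1)\}$, and the operator norm is at most $3\sqrt d$ with probability tending to one. Then $\|\Sigma-I\|\le3/8$, and (A) holds.

Given $s$, the matrix $X'$ is a shift of $X$ of unit Frobenius norm. The integral in (B) is therefore $e^{1/2}$.

The matrix $J$ is diagonal, with $J_{11}\to\kappa^2/2$, and

$$
m_1=\frac{s^\top Xs-\operatorname{tr}X}{\kappa d}+o_P(1).
$$

Replacing $X$ by $X'$ increases $m_1$ by $1/\kappa+o_P(1)$. The limiting standard deviation is $\sqrt2/\kappa$, which proves (C).

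One simulation at $\theta$ has Kullback–Leibler divergence at most $K'r^2|\theta|^2/d^2$ between the two models. By the chain rule, the divergence between the whole adaptive records is at most $K'Nr^2/d^2$. It is at most $K'N/d^2$ if all simulations have $|\theta|=O(1/r)$. Pinsker's inequality gives (D) under either hypothesis of the theorem.

**Case $r^2>d$.** Now $N=o(d)$. Let $X\sim\mathcal N(0,I_{d-p})$. A simulation draws independent $z\sim\mathcal N(0,I_{d-p})$ and $\xi\sim\mathcal N(0,I_p)$, and returns

$$
\big(r\theta+\xi+d^{-1/2}(X^\top z)e_1,\ z\big).
$$

In standardised coordinates the mean is $(r\theta,0)$ and the covariance is $I$, so (A) holds. For the observed values of $z$ and $\xi$, we have $J=I$ and $m=\xi$.

Put $X'=X+z/(\sqrt2|z|)$. Holding $s$ fixed, this changes $\xi_1$ by $-|z|/\sqrt{2d}$, which proves (C). Given $z$, it shifts the standard normal vector $(X,\xi)$ by a vector of squared length $\frac12+|z|^2/(2d)$. The integral in (B) is thus $\mathbb E\exp\{\frac12+|z|^2/(2d)\}\to e$. Each simulation has divergence $|X'-X|^2/(2d)=1/(4d)$, which gives (D). $\square$

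## Appendix F: Proof of Theorem 6

For matrices of bounded operator norm, write $B\approx B'$ if $\|B-B'\|_F=o(\sqrt d)$. For continuous $f$ and $g$, and for $\varphi$ continuous on the range of $f$,

$$
T_d(f)T_d(g)\approx T_d(fg),\qquad \varphi\{T_d(f)\}\approx T_d(\varphi\circ f). \tag{11}
$$

These facts are standard (Gray, 2006). For cosine polynomials $f,g$ and polynomial $\varphi$, the two sides differ in a bounded number of entries. The general case follows by uniform approximation, since $\|T_d(f)\|\le\sup|f|$.

Put $f_*=f_{\theta^*}$ and $\Sigma_*=T_d(f_*)$, and standardise by $\Sigma_*^{-1/2}$. By (11),

$$
\sqrt{2d}\,A_j=\Sigma_*^{-1/2}T_d(\partial_jf_{\theta^*})\Sigma_*^{-1/2}\approx T_d(g_j). \tag{12}
$$

**Part (a).** Let the rows of $O$ be orthonormal eigenvectors of $T_d(f_0)$. Strict monotonicity allows every continuous $g$ to be written as $\varphi\circ f_0$ with $\varphi$ continuous. By (11), $T_d(g)\approx\varphi\{T_d(f_0)\}$, which is diagonal in this basis.

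Let $S$ be this approximation for $g=f_*$. Its eigenvalues lie in the range of $f_*$, and applying the same argument to $\sqrt{f_*}$ gives $\Sigma_*^{1/2}\approx S^{1/2}$. In standardised coordinates, the row-normalised PCA matrix is

$$
U=\{\operatorname{diag}(O\Sigma_*O^\top)\}^{-1/2}O\Sigma_*^{1/2}\approx(OSO^\top)^{-1/2}OS^{1/2}=O.
$$

Thus (ii) holds with $Q=O$. By (12), the off-diagonal part of each $OA_jO^\top$ has Frobenius norm $o(1)$. Hence $G(O)-\Gamma\to0$.

**Part (b).** ZCA whitening has $Q=I$. The diagonal entries of $T_d(g_j)$ all equal $\bar g_j$, so (12) gives the stated limit.

The $k$th Cholesky coordinate is the standardised error in predicting the $k$th observation from the later ones. Let $\omega_k$ be its transfer function. The $k$th diagonal entry of $\sqrt{2d}\,QA_jQ^\top$ is the average of $|\omega_k|^2f_*g_j$, and $|\omega_k|^2f_*$ has average one.

As $d-k\to\infty$, these prediction errors converge in mean square to the standardised backward innovation, which is white noise. Therefore $|\omega_k|^2f_*\to1$ in $L^1$. The diagonal entries are bounded and tend to $\bar g_j$, so averaging their products over $k$ gives the same limit.

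Finally, the Kolmogorov–Szegő formula states that the average of $\log f_\theta$ is the logarithm of the innovation variance. Hence $\bar g_j=0$ when this variance does not depend on $\theta$. $\square$
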